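# LIGHTEST UNBALANCED CYCLES AND LIGHTEST ODD HOLES

Claude

*Autonomous unpublished manuscript*

**Table of Contents:** Abstract · Introduction · Background · Decompositions · Algorithms · Conclusion · References

## Abstract

Given a graph with nonnegative vertex weights, we list in strongly polynomial time a family of holes such that every hole is an integer combination of listed holes which are no heavier. A single algorithm therefore finds a minimum weight unbalanced cycle of a hypergraph and a minimum weight odd hole of a graph. It also recognizes even-signable graphs. The exponent of the running time is large.

If the weights are on the edges, or one vertex weight is negative, the odd hole problem is NP-hard.

## Introduction

Let $M$ be a zero-one matrix and $e$ a vector of ones. The packing problem for $M$ and its relaxation are

$$\text{(IP)}\qquad \max\ cx \quad\text{subject to}\quad Mx\le e,\quad x\in\{0,1\}^n,$$

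$$\text{(LP)}\qquad \max\ cx \quad\text{subject to}\quad Mx\le e,\quad x\in[0,1]^n.$$

**Definition:** $M$ is *perfect* if IP and LP have the same value for every $c$. It is *balanced* if all of its submatrices are perfect.

**Definition:** A *hole* of a graph is a chordless cycle with at least four edges.

Holes are the obstructions to both balancedness and graph perfection. Berge [1] showed that $M$ is balanced if and only if the bipartite graph of its rows and columns has no hole containing an odd number of rows. We call such a hole an *unbalanced cycle* of the hypergraph whose edges are the rows of $M$. He also showed that a hypergraph is balanced exactly when all of its subhypergraphs are bicolorable. By the strong perfect graph theorem [7], a graph is perfect if and only if neither it nor its complement has an odd hole.

Carducci [3] studied compositions as a route to recognizing balanced hypergraphs, and hoped that a method for balanced matrices would carry over to perfect ones. Both recognition problems have since been solved, by related but separate arguments. Balanced matrices were recognized by Conforti, Cornuéjols and Rao [12], and their $0,\pm1$ version in [11] and [16]. Perfect graphs were recognized in [5], and odd holes were detected in [9]. Chudnovsky, Scott and Seymour [8] then found an odd hole with the fewest vertices, and Chiu, Lai and Lu [4] improved the running times.

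None of these algorithms optimizes over weights. Weights are needed, for example, to solve the linear relaxation of the problem of deleting few vertices so as to leave a balanced hypergraph or a perfect graph. They cannot be simulated by subdivision, because subdividing a chord creates new holes.

We solve the weighted problems with one algorithm, which makes no reference to parity. Identify each hole with the incidence vector of its edge set. The *weight* of a hole is the sum of the weights of its vertices.

**Theorem 1:** Let $G$ be a graph with $n$ vertices and nonnegative vertex weights. In $O(n^{29})$ steps, using only additions and comparisons of weights, one can list $O(n^{27})$ holes such that every hole $H$ of $G$ is an integer linear combination of listed holes, none heavier than $H$.

**Theorem 2:** Each of the following can be done in polynomial time. All weights are nonnegative, and "find" includes reporting that no such object exists.

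(a) Given vertex weights, and labels from an abelian group on the vertices and edges, find a lightest hole whose labels have nonzero sum. (We assume that a sum of labels can be tested for zero in polynomial time.)

(b) Given vertex weights, find a lightest odd hole, and a lightest imperfect induced subgraph.

(c) Given weights on the vertices and edges of a hypergraph, find a lightest unbalanced cycle, and a lightest vertex set generating a subhypergraph which is not bicolorable.

(d) Given vertex weights, find a minimum weight set of holes which is a basis, over $\mathbb Q$ or $GF(2)$, of the space spanned by all holes.

(e) Minimize a linear function of $z\ge0$ subject to $\sum_{v\in C}z_v\ge1$ for all odd holes $C$ of a graph, or for all unbalanced cycles $C$ of a hypergraph.

(f) Decide whether a graph is *even-signable*, that is, whether some edge set meets every triangle an odd number of times and every hole an even number of times.

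We know of no earlier polynomial algorithm for these problems in general. Problem (f) was solved for cap-free graphs in [10], and its odd-signable counterpart is treated in [6]. We do not improve the known running times for the unweighted problems.

Several ideas are borrowed. Listing a superset of the cycles which are not sums of lighter ones is Horton's approach to minimum cycle bases [15]. Removing troublesome vertices by *cleaning* is due to Conforti and Rao [13], and recovering a clean hole from shortest paths comes from [5]. Cleaning with the longest gap of a major vertex is the method of Chudnovsky, Scott, Seymour and Spirkl [9], and Lemma 3 plays the role of their domination lemma for odd holes. Here the parity arguments are replaced by integer identities between holes, and a vertex is called major only in relation to its own weight.

## Background

Let $G=(V,E)$ be a simple graph with vertex weights $w$. Add $\varepsilon2^i$ to the weight of the $i$-th vertex, where $\varepsilon$ is infinitesimal. This amounts to breaking ties lexicographically. We may thus assume that all weights are positive and that distinct vertex sets have distinct weights.

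Write $w(X)$ for the total weight of the vertices of a set or subgraph $X$. Write $N[X]$ for the set of those vertices and their neighbors. Two sets are *anticomplete* if they are disjoint and no edge joins them. A set $D$ *dominates* $Y$ if every vertex of $Y$ has a neighbor in $D$.

The set of interior vertices of a path $P$ is $P^\circ$. The subpath from $u$ to $v$ is $P[u,v]$, and a round bracket omits the corresponding end. In sums, edges and paths stand for their incidence vectors in $\mathbb Z^E$.

**Definition:** For $X\subseteq V$, the *$X$-geodesic* from $p$ to $q$ is the lightest $p$–$q$ path with interior in $X$.

If it exists, it is induced and unique, and it can be found in $O(n^2)$ steps. We will use the following observation.

(∗) If $P$ is an $X$-geodesic, $P'$ is a subpath of $P$, and $P'^\circ\subseteq X'\subseteq X$, then $P'$ is an $X'$-geodesic.

**Definition:** An $s$–$t$ path is *$X$-simple* if it has at most two edges, or if it consists, in order, of an edge $sa$, an $X$-geodesic from $a$ to $m$, an edge $mm'$, an $X$-geodesic from $m'$ to $a'$, and an edge $a't$. We allow $a=m$ and $m'=a'$.

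For given $s,t,X$ there are $O(n^4)$ such paths.

**Definition:** A hole is *irreducible* if it is not an integer combination of lighter holes.

By induction on weight, every hole is an integer combination of irreducible holes which are no heavier. So it suffices to produce a list containing every irreducible hole.

**From now on, $H$ is a fixed irreducible hole.** Call a hole *light* if it is lighter than $H$. Write $\equiv$ for congruence modulo the subgroup of $\mathbb Z^E$ generated by the light holes. Thus $H\not\equiv0$. An *arc* is a subpath of $H$. Two distinct vertices of $H$ are the ends of two *complementary* arcs.

**Definition:** A vertex $x$ outside $H$ is *major* if three of its neighbors divide $H$ into three arcs, each containing in its interior two disjoint vertex sets heavier than $x$. Fix three such arcs and call them the *thirds* of $x$. A *sector* of $x$ is an arc whose ends are distinct neighbors of $x$ and whose interior contains no neighbor of $x$.

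Every sector of $x$ lies in one of its thirds.

## Decompositions

The lemmas of this section show that certain arcs can be recovered from geodesics. In each case, a failure would decompose $H$ into an integer combination of light holes.

Throughout, $A$ and $B$ are complementary arcs with ends $s,t$. The vertices of $B$ are ordered from $s$ to $t$.

**Definition:** If $s,t$ are nonadjacent, an *ear* for $A$ is an $s$–$t$ path $S$ such that $A+S$ is a light hole.

**Lemma 1:** If $S$ is an ear for $A$, then $A$ is an $X$-geodesic for $X=V\setminus N[B^\circ\cup S^\circ]$.

**Proof:** We have $A^\circ\subseteq X$. If the $X$-geodesic $A'$ from $s$ to $t$ were lighter than $A$, then $A'+B$ and $A'+S$ would be light holes. This would give
$$H=(A'+B)+(A+S)-(A'+S)\equiv0. \qquad ∎$$

We cannot use Lemma 1 to find $A$ until we know $B$. The next lemma identifies the neighbors of $B$ which really have to be avoided.

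**Lemma 2:** Let $S$ be an ear for $A$, let $|A^\circ|\ge2$, and let $\{s,t\}\subseteq W\subseteq V(B)$. There is a set $Y$ of vertices outside $V(B)\cup N[W\cup S^\circ]$, each with a neighbor in $B$, having the following properties.

(i) Each $y\in Y$ satisfies $2w(y)<w(A^\circ)$. There is an induced path $U_y$ from $y$ to $s$ with $w(U_y-s)<w(A^\circ)$, whose interior is anticomplete to $(B-s)\cup S^\circ$. There is a path $U'_y$ with the same properties for $t$ in place of $s$.

(ii) Any two vertices $y,z\in Y$ are joined by an induced path $L$ with $w(L)<w(A^\circ)$, whose interior is anticomplete to $B\cup S^\circ$.

(iii) If $D\subseteq V(B)$ dominates $Y$, then $A$ is $X$-simple for $X=V\setminus N[W\cup D\cup S^\circ]$.

**Proof:** Going along $A$ from $s$, let $m$ be the last vertex of $A^\circ$ with $w(A(s,m))\le w(A(m,t))$. Let $m'$ be the next vertex. Since $|A^\circ|\ge2$, both lie in $A^\circ$. Put $\alpha=w(A(s,m))$ and $\beta=w(A(m',t))$. Then
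$$2\alpha+w(m)\le w(A^\circ),\qquad 2\beta+w(m')\le w(A^\circ),\qquad \alpha+w(m)+w(m')+\beta=w(A^\circ).$$

A *tail* of a vertex $y$ is a path $R$ starting at $y$, with $R-y$ disjoint from $N[B\cup S^\circ]$, such that either

- $R$ ends at $m$ and $w(R-m)<\alpha$, or
- $R$ ends at $m'$ and $w(R-m')<\beta$.

Let $Y$ consist of the vertices outside $V(B)\cup N[W\cup S^\circ]$ which have a tail and a neighbor in $B$. Such a neighbor lies in $B^\circ$, so $Y$ is disjoint from $A$.

(i) By symmetry, let the tail $R$ of $y$ end at $m$. Then $w(y)<\alpha$, and $m$ is adjacent to neither $s$ nor $t$. Choose $U_y$ among the vertices of $R\cup A[s,m]$, and $U'_y$ among those of $R\cup A[m,t]$. The displayed relations give the weight bounds.

(ii) The vertices of a tail of $y$ and a tail of $z$ induce a connected graph, which is lighter than $A^\circ$ by the same relations. Choose $L$ in this graph.

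(iii) Let $a$ be the neighbor of $s$ on $A$. By symmetry it suffices to show that $A[a,m]$ is an $X$-geodesic. Its interior lies in $X$. Suppose $P$ is a lighter $a$–$m$ path with interior in $X$. Then $m\ne a$, so $m\notin N[B\cup S^\circ]$.

If $P^\circ$ avoids $N[B]$, replacing $A[a,m]$ by $P$ contradicts Lemma 1. Otherwise, let $y$ be the first vertex of $P^\circ$ in $N[B]$, counting from $m$. Its predecessor is outside $N[B]$, so $y\notin V(B)$. Since $w(P^\circ)<\alpha$, the path $P[y,m]$ is a tail, and $y\in Y$. But $y\in X$, so $y$ has no neighbor in $D$, a contradiction. ∎

The next lemma is the main step. When the ear passes through a major vertex, two vertices dominate $Y$.

**Lemma 3:** Let $A$ be a sector of a major vertex $x$. There is a set $Z$ of at most seven vertices, including $x,s,t$, such that $A$ is $X$-simple for $X=V\setminus N[Z]$.

**Proof:** We may assume $|A^\circ|\ge2$. The arc $B$ contains two of the thirds of $x$, so $S=sxt$ is an ear for $A$. Let $W$ consist of the first two and the last two vertices of $B$, and take $Y$ from Lemma 2. Let $K$ be the set of neighbors of $x$ on $B$, in their order along $B$.

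We show that some two consecutive members of $K$ dominate $Y$. By Lemma 2(iii), this proves the lemma.

**1) Some light holes.** For $y\in Y$, a *link* of $y$ is an induced $x$–$y$ path with interior in $B$. Its interior is a subpath of $B$ lying in one third of $x$. One end of this subpath is adjacent to $y$, and hence is outside $W$. Put
$$T_y=xs+U_y,\qquad T'_y=xt+U'_y.$$

Holes of the following kinds are light.

(a) *A hole whose vertices outside $B$ all lie on a single path $U_y$, $U'_y$ or $L$.* These vertices weigh less than $A^\circ$.

(b) *A hole formed by $x$ and a sector of $x$.* It misses the interior of a third.

(c) *A hole $T_y+Q$ or $T'_y+Q$, where $Q$ is a link of $y$.* Its vertices outside $B$, other than $x$, weigh less than $A^\circ$. It also misses the interior of one of the two thirds in $B$, which outweighs $x$.

(d) *A hole formed by two links of $y$.* Its only vertices outside $H$ are $x$ and $y$. It misses $A^\circ$ and the interior of some third. So the missed part of $H$ weighs more than both $2w(y)$ and $2w(x)$.

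(e) *A hole formed by $x$, a path $L$, and two vertices of $B$.* Here $w(L)<w(A^\circ)$. Also $B$ contains four disjoint sets heavier than $x$, and the hole misses at least one of them.

The interior of a link $Q$ of $y$ avoids the first two vertices of $B$ or the last two. In the former case $T_y+Q$ is a hole, and in the latter $T'_y+Q$ is a hole.

**2) A potential.** Let $y\in Y$, and let $u\in K$ be nonadjacent to $y$. Let $a$ be the last neighbor of $y$ before $u$ on $B$, and $b$ the first after $u$. Consider the two vectors
$$B[s,a]-ay\qquad\text{and}\qquad B[s,b]+by.$$
If $a$ does not exist, replace the first by $-U_y$. If $b$ does not exist, replace the second by $B+U'_y$. At least one of $a,b$ exists, and in each case the second vector minus the first is a hole of kind (a). Let $\varphi_y(u)$ be their common congruence class.

In particular, $\varphi_y(s)\equiv-U_y$ and $\varphi_y(t)\equiv B+U'_y$. Since $A+xs+xt\equiv0$, for all $y,z\in Y$ we have
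$$H\equiv\varphi_z(t)-\varphi_y(s)-T_y-T'_z. \tag{1}$$

Now let $u<u'$ be consecutive in $K$. Suppose $y\in Y$ is nonadjacent to $u$, $z\in Y$ is nonadjacent to $u'$, and both have neighbors in $B(u,u')$. We allow $y=z$. Let $b$ be the first neighbor of $y$ there, and $a$ the last neighbor of $z$. Then
$$Q=xu+B[u,b]+by\qquad\text{and}\qquad Q'=xu'+B[a,u']+az$$
are links of $y$ and $z$ respectively. Subtracting the light hole $xu+B[u,u']+u'x$ from their sum leaves $B[s,b]+by-B[s,a]+az$. Hence
$$\varphi_y(u)-\varphi_z(u')\equiv Q+Q'. \tag{2}$$
If $y$ has no neighbor in $B[u,u']$, then $\varphi_y(u)=\varphi_y(u')$ by definition.

**3) Every $y\in Y$ has a neighbor in $K$.** Suppose not. Apply (2), with $z=y$, to each of the $r\ge1$ sectors in $B$ containing a neighbor of $y$. This produces links $Q_1,\dots,Q_{2r}$, in order along $B$. By (1),
$$-H\equiv T_y+T'_y+Q_1+\dots+Q_{2r}.$$
By step 1, $Q_1+T'_y\equiv0$ and $Q_{2r}+T_y\equiv0$. If $r=1$, this gives $H\equiv0$.

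Let $r\ge2$. For $1<i<2r$, the interior of $Q_i$ lies between the first and last neighbors of $y$, so it avoids $W$. Thus $Q_i$ forms a light hole with each of $T_y,T'_y$, and so $Q_i\equiv Q_1\equiv Q_{2r}$. A member of $K$ separates the interiors of $Q_1$ and $Q_{2r}$, so $Q_1+Q_{2r}$ is a hole of kind (d). The $2r-2$ middle links therefore cancel in pairs. Again $H\equiv0$, a contradiction.

For each $y\in Y$, choose a neighbor $p\in K$ and put $g_y=xp+py$. As $p\notin W$, this link forms a hole with both $T_y$ and $T'_y$. Consequently
$$T_y\equiv T'_y\equiv-g_y,\qquad Q\equiv g_y\ \text{ for every link } Q \text{ of } y. \tag{3}$$
By (d) and (3),
$$2g_y\equiv0\ \text{ if two links of } y \text{ have anticomplete interiors.} \tag{4}$$

**4) The potential is constant on runs.** A *run* of $y$ is a maximal set of consecutive members of $K$, none adjacent to $y$. Let $u<u'$ be consecutive in a run of $y$. If $y$ has no neighbor between them, then $\varphi_y(u)=\varphi_y(u')$.

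Otherwise, (2) and (3) give $\varphi_y(u)-\varphi_y(u')\equiv2g_y$. The neighbor $p\in K$ of $y$ satisfies $p<u$ or $p>u'$. In the first case $p$ is anticomplete to $Q'^\circ$, and in the second to $Q^\circ$. So $2g_y\equiv0$ by (4).

**5) Passing from one run to the next.** Suppose that no two consecutive members of $K$ dominate $Y$. Then every consecutive pair lies in a run of some vertex of $Y$. Choose a minimal family of runs $J_1,\dots,J_r$ such that every consecutive pair lies in one of them.

None contains another, so we may number them with both their first and their last members strictly increasing. Then $s\in J_1$, $t\in J_r$, and $J_i$ meets $J_{i+1}$. By step 3, $r\ge2$. Let $J_i$ be a run of $y_i$, and let $\varphi_i$ be the value of $\varphi_{y_i}$ on it. We claim that
$$\varphi_i-\varphi_{i+1}\equiv g_{y_i}+g_{y_{i+1}}. \tag{5}$$

Write $y=y_i$ and $z=y_{i+1}$. These are distinct, since different runs of one vertex are disjoint. Let $p$ be the member of $K$ just after $J_i$, and $q$ the member just before $J_{i+1}$. Then $p$ is adjacent to $y$, and $q$ is adjacent to $z$. The members of $K$ in $B[q,p)$ belong to $J_i$, and those in $B(q,p]$ belong to $J_{i+1}$.

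In particular, $q$ is nonadjacent to $y$, and $p$ is nonadjacent to $z$. A member of $J_i\cap J_{i+1}$ lies between $q$ and $p$, so these two are nonadjacent. Take the $y$–$z$ path $L$ from Lemma 2. Then $xp+py+L+zq+qx$ is a hole of kind (e), and hence
$$-L\equiv g_y+g_z. \tag{6}$$

If some sector within $B[q,p]$ has neighbors of both $y$ and $z$ in its interior, then (5) follows from (2) and (3). Assume there is no such sector. Then $y$ and $z$ have no common neighbor in $B[q,p]$.

Choose a minimal subpath $B[a,b]$ of $B[q,p]$ with $a<b$, $a$ adjacent to $z$, and $b$ adjacent to $y$. Then $za+B[a,b]+by+L$ is a hole of kind (a). This remains true when $L$ is a single edge.

Let $u$ be the last member of $K$ with $u\le a$, and $u'$ the first with $u'\ge b$. Then $u\in J_i$ and $u'\in J_{i+1}$. By our assumption on sectors, $y$ has no neighbor in $B(u,a)$, and $z$ has none in $B(b,u')$. So $b$ is the first neighbor of $y$ after $u$, and $a$ is the last neighbor of $z$ before $u'$. Therefore
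$$\varphi_i-\varphi_{i+1}\equiv\big(B[s,b]+by\big)-\big(B[s,a]-az\big)=za+B[a,b]+by\equiv-L.$$
Now (6) gives (5).

**6) The contradiction.** For $1<i<r$, the run $J_i$ contains neither $s$ nor $t$. It therefore lies between two nonadjacent common neighbors of $x$ and $y_i$, and $2g_{y_i}\equiv0$ by (4). Summing (5) gives
$$\varphi_1-\varphi_r\equiv g_{y_1}+g_{y_r}.$$
By (1) and (3),
$$H\equiv\varphi_r-\varphi_1+g_{y_1}+g_{y_r}\equiv0,$$
a contradiction. ∎

We need one more decomposition, for a path attached to $H$ in two separate places.

**Lemma 4:** Let $F$ be an induced path disjoint from $H$, with ends $f,f'$, possibly equal. Let $s\le u\le v<v'\le u'\le t$ be vertices of $B$. Suppose that

(i) $fs$, $fu$, $f'u'$, $f't$ are edges, and every edge between $F$ and $H$ joins $f$ to $B[s,u]$ or $f'$ to $B[u',t]$;

(ii) each of $A^\circ$, $B(s,v]$, $B[v',t)$ is heavier than $F$.

Then $A$ is $X$-simple for $X=V\setminus N[B[s,v]\cup B[v',t]\cup F]$.

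**Proof:** We may assume $|A^\circ|\ge2$. The path $sf+F+f't$ is an ear for $A$. Apply Lemma 2 with $W$ the vertex set of $B[s,v]\cup B[v',t]$. It suffices to show that $Y$ is empty.

Suppose $y\in Y$. Its first and last neighbors $b,b'$ on $B$ lie in $B(v,v')$. By (i) and Lemma 2(i), the following are holes:
$$\begin{aligned}
C_1&=U_y+B[s,b]+by,\\
C_2&=U'_y+B[b',t]+b'y,\\
C_3&=A+sf+F+f't,\\
C_4&=B[u,u']+uf+F+f'u',\\
C_5&=U_y+sf+F+f'u'+B[b',u']+b'y,\\
C_6&=U'_y+tf'+F+fu+B[u,b]+by.
\end{aligned}$$
The holes $C_1,C_2$ are light by Lemma 2(i), and $C_3,C_4$ are light by (ii). The hole $C_5$ is light because $w(U_y-s)<w(A^\circ)$ and $C_5$ misses $B(s,v]$, which outweighs $F$. The same argument applies to $C_6$. But
$$H=C_1+C_2+C_3+C_4-C_5-C_6,$$
a contradiction. ∎

## Algorithms

The first algorithm removes the major vertices, and the second recovers $H$ from what remains. Neither algorithm knows $H$. Choices for which a required path does not exist are skipped.

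**Algorithm 1:**

> Output $V$.
>
> For each pair of vertices $s,t$ and each set $Z\supseteq\{s,t\}$ of at most seven vertices
>
> > For each $s$–$t$ path $A$ which is $(V\setminus N[Z])$-simple
> >
> > > Delete from $V$ every vertex outside $A$ which has a neighbor in $A^\circ$ or is adjacent to both $s$ and $t$. Output the remaining set.
> >
> > End for
>
> End for

**Proposition 1:** Algorithm 1 outputs $O(n^{11})$ sets. One of them contains $V(H)$ and no major vertex.

**Proof:** There are $O(n^7)$ choices of $s,t,Z$, and $O(n^4)$ paths for each. If there is no major vertex, take $V$.

Otherwise, among all sectors of all major vertices, choose a sector $A$ with the most edges. By Lemma 3, the algorithm considers $A$. The complementary arc contains two of the thirds, so it has more than two edges, and no vertex of $H$ is deleted.

A major vertex with no neighbor in $A^\circ$ has a sector containing $A$. By the choice of $A$, this sector equals $A$, so the vertex is adjacent to $s$ and $t$. Thus every major vertex is deleted. ∎

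The input of the second algorithm is a set $V_0\subseteq V$. In its description and justification, *geodesic* without a prefix means $V_0$-geodesic.

**Algorithm 2:**

> (1) Output every hole which is a concatenation of at most ten geodesics.
>
> For each geodesic, with interior $F$, form all paths $Q$ of the following two kinds.
>
> > (2) $Q$ is a concatenation of at most nine geodesics.
> >
> > (3) $Q$ is a concatenation of paths $W_1,A,W_2$, where each $W_i$ is a concatenation of at most four geodesics, and $A$ is $(V\setminus N[W_1\cup W_2\cup F])$-simple.
> >
> > Join the ends of each $Q$ by the $(V\setminus N[Q^\circ\cup F])$-geodesic. Output the result if it is a hole.
>
> End for

**Proposition 2:** Algorithm 2 outputs $O(n^{16})$ holes in $O(n^{18})$ steps. If $V_0$ contains $V(H)$ and no major vertex, then $H$ is among them.

**Proof:** The largest enumeration is (3). It chooses two vertices for $F$, five for each $W_i$, and four more for $A$. Each choice takes $O(n^2)$ steps. It remains to show that $H$ is found.

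**1) Shortcuts.** Call an arc *minor* if it is no heavier than its complementary arc. Subarcs of minor arcs are minor. For any vertex $p$ of $H$, we can divide $H$ into three minor arcs with one division point at $p$. To do so, go around $H$ from $p$ as far as the arc remains minor, then take one edge, and then the rest.

A *shortcut* is a path of $G[V_0]$ with distinct ends on $H$ which is lighter than both arcs between those ends. If there is no shortcut, every minor arc is a geodesic, and $H$ is found in (1).

Otherwise, choose a shortcut whose interior $F$ has the least weight $\sigma$. Let its ends be $s_0,t_0$. It is a geodesic, so $F$ is an induced path and is considered by the algorithm.

The path $F$ is disjoint from $H$. Indeed, a common vertex would split the shortcut into two paths, neither of them a shortcut. Replacing each by an arc which is no heavier would give an $s_0$–$t_0$ walk in $H$ no heavier than the shortcut, which is impossible.

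**2) Short arcs.** Call an arc *short* if its interior weighs at most $\sigma$. By the choice of $\sigma$, a short minor arc is a geodesic.

Suppose some short arc, with ends $p,q$, is not minor. Then its complement is short too. Divide $H$ into three minor arcs starting at $p$, and divide again at $q$. This gives at most four short minor arcs, so $H$ is found in (1). We may therefore assume that every short arc is a geodesic.

The *rank* of an arc is the least number of short arcs of which it is a concatenation. Taking a subarc does not increase rank.

An arc $I$ from $p$ to $q$ of rank at least three has two disjoint sets heavier than $\sigma$ in its interior. Namely, if $I[p,v]$ is its longest short initial subarc, take $I(p,v]$ and $I(v,q)$.

**3) Attachments.** An *attachment* is a vertex of $H$ with a neighbor in $F$. We claim that there are distinct attachments $c,c'$ such that every attachment is joined to one of them by an arc of rank at most two.

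First suppose $F$ is a single vertex $x$, so that $\sigma=w(x)$. Call two attachments *far* if both arcs between them have rank at least three. By step 2, three pairwise far attachments would make $x$ major. So a maximal set of pairwise far attachments has at most two members. Take these as $c,c'$, adding any other attachment if there is only one.

Now suppose $F$ has at least two vertices. Put $c=s_0$ and $c'=t_0$, and let $f,f'$ be their respective neighbors on the shortcut. Let $p\ne c$ be a vertex of $H$ adjacent to a vertex $z\ne f'$ of $F$. The path $cf+F[f,z]+zp$ has interior lighter than $\sigma$, so it is not a shortcut. Together with the symmetric argument, this proves the claim in a stronger form:

(†) Every neighbor on $H$ of $F-f'$ is joined to $c$ by a short arc, and every neighbor on $H$ of $F-f$ is joined to $c'$ by a short arc.

**4) Recovering $H$.** Let $I,I'$ be the two arcs between $c$ and $c'$. The *end pieces* of $I$ are its longest initial and longest final subarcs of rank at most two. Define the end pieces of $I'$ in the same way. By step 3, every attachment lies in an end piece.

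If both $I$ and $I'$ have rank at most five, then $H$ is found in (1). So assume that $I$ has rank at least six. Its end pieces are disjoint, and the arc between them is not short.

Going along $I$ from $c$, let $s$ be the last attachment in the first end piece, and $t$ the first attachment in the second. Put $A=I[s,t]$, and let $B$ be the complementary arc. Then $A^\circ$ contains no attachment, and $w(A^\circ)>\sigma$.

*Suppose $I'$ has rank at most five.* Then $B$ has rank at most nine. It contains an arc from $s_0$ to $t_0$, so $w(B^\circ)>\sigma$. Hence an induced $s$–$t$ path with interior in $F$ is an ear for $A$. By Lemma 1 and (∗), $A$ is a $(V\setminus N[B^\circ\cup F])$-geodesic. So $H$ is found in (2), with $Q=B$.

*Suppose $I'$ has rank at least six.* Let its end pieces be $I'[c,v]$ and $I'[v',c']$. Let $u$ be the last attachment in the first piece, and $u'$ the first attachment in the second. Along $B$,
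$$s\le c\le u\le v<v'\le u'\le c'\le t.$$
By the maximality of the end pieces, $I'(c,v]$ and $I'[v',c')$ are heavier than $\sigma$. Thus hypothesis (ii) of Lemma 4 holds. Hypothesis (i) is immediate if $F$ is a single vertex, and follows from (†) otherwise.

The arcs $W_1=B[s,v]$ and $W_2=B[v',t]$ have rank at most four. By Lemma 4, the arc $Q=W_1+A+W_2$ is formed in (3).

Finally, $B[v,v']$ is not short, so $u,u'$ are nonadjacent. Since $w(A^\circ)>\sigma$, the path $uf+F+f'u'$ is an ear for $B[u,u']$; here $f=f'$ if $F$ is a single vertex. By Lemma 1 and (∗), the subarc $B[v,v']$ is a $(V\setminus N[Q^\circ\cup F])$-geodesic. So $H$ is output. ∎

**Proof of Theorem 1:** Run Algorithm 2 on every set produced by Algorithm 1. This lists $O(n^{27})$ holes in $O(n^{29})$ steps. The irreducible hole $H$ was arbitrary, so Propositions 1 and 2 show that every irreducible hole is listed. ∎

**Proof of Theorem 2:**

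(a) Suppose $C=\sum\lambda_iC_i$ is an identity between edge vectors of holes. Summing over the edges at each vertex and dividing by two gives the same identity between vertex vectors. Hence the label sum of $C$ is the same integer combination of the label sums of the $C_i$. By Theorem 1, if $C$ has nonzero sum, so does a listed hole which is no heavier. It suffices to scan the list.

(b) Label every edge $1\in\mathbb Z_2$ and every vertex $0$. For imperfect subgraphs, do this in the graph and in its complement, and apply the strong perfect graph theorem.

(c) In the bipartite incidence graph, label the rows $1\in\mathbb Z_2$ and everything else $0$. For the second problem, give the rows weight zero. The vertices of an unbalanced cycle generate a subhypergraph which is not bicolorable. Conversely, by Berge's theorem, every vertex set generating such a subhypergraph contains the vertices of an unbalanced cycle.

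(d) For every $\tau$, the listed holes of weight at most $\tau$ span the same space as all holes of weight at most $\tau$. So the greedy algorithm applied to the list gives a minimum weight basis.

(e) Parts (b) and (c), with weights $z$, solve the separation problem. A linear program with zero-one constraints and a polynomial separation algorithm can be solved in polynomial time [14].

(f) The conditions are linear equations over $GF(2)$. By Theorem 1, the equations for the listed holes imply those for all holes. ∎

The proof of (c) also covers unbalanced cycles of $0,\pm1$ matrices, that is, holes whose entries sum to $2$ modulo $4$. One gives the additional label $1$ to each entry $-1$.

## Conclusion

One list of holes, computed from a graph and its vertex weights alone, contains a lightest nonzero hole for every abelian labeling. Balancedness and the absence of odd holes are two such labelings. This gives a common method for balanced hypergraphs and perfect graphs of the kind hoped for in [3], and it solves the weighted problems as well.

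Both restrictions on the weights are needed, unless P = NP. Bienstock [2] proved that it is NP-complete to decide whether an odd hole passes through a given vertex. Giving that vertex weight $-1$ and all others weight $0$ shows that one negative weight makes the problem hard.

Edge weights make it hard too, even if they are all $0$ or $1$. Given a formula with $k\ge2$ clauses, take vertices $z_0,\dots,z_k$ and the edge $z_0z_k$. For each literal of clause $i$, add a vertex adjacent to $z_{i-1}$ and $z_i$. Give these edges weight $0$, and join contradictory literals by edges of weight $1$. An odd cycle of weight zero must use $z_0z_k$ and one literal from every clause. It is a hole exactly when the chosen literals are consistent.

Three questions remain. We have made no attempt to minimize the exponent, and it should be possible to lower it considerably. Theorem 2(a) does not cover lightest even holes, since evenness says that a label sum is zero. Finally, we do not know whether a similar method finds a lightest submatrix which is not totally unimodular.
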